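\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{times}

\title{The Combinatorial Semi-Bandits For Which Optimism is Asymptotically Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\indic}{{\bf 1}}
\newcommand{\conv}{\textbf{conv}}

\begin{document}

\maketitle

\begin{abstract}
We determine the decision sets on which optimism attains the Graves-Lai lower bound in Gaussian combinatorial semi-bandits, for all means and variances. They are exactly those in which, whenever two items are complements, one of them implies the other. On all these sets, a new index algorithm is asymptotically optimal with one linear maximization per round, and so is the classical algorithm ESCB. On every other set, no optimistic algorithm is asymptotically optimal, whatever the shape of its confidence bonus, and the worst-case loss of ESCB is a factor of at least $\sqrt 2$.
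\end{abstract}

\section{Introduction}

In a combinatorial semi-bandit, a learner picks in each round a subset of $d$ items from a known family $\cX$, observes a noisy reward for each selected item, and collects the sum. The best achievable regret after $T$ rounds is asymptotically $C(\theta)\ln T$, where $\theta$ is the vector of mean rewards and $C(\theta)$ is the value of the Graves-Lai optimization problem~\cite{graves1997,combes2015}.

One way of reaching this bound is to solve the Graves-Lai problem repeatedly and track its solution~\cite{graves1997,combes2017}. Cuvelier, Combes and Gourdin~\cite{cuvelier2021} showed how to solve it efficiently, given a compact description of $\conv(\cX)$ and an algorithm for budgeted linear maximization over $\cX$. A much simpler approach is optimism: add a confidence bonus to the estimated reward of each decision and play the best one. CUCB~\cite{kveton2015} and ESCB~\cite{combes2015,degenne2016} work in this way. They are listed in~\cite{cuvelier2021} as not asymptotically optimal, which is the reason for solving the Graves-Lai problem in the first place.

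This verdict depends on $\cX$. Optimism is optimal for classical bandits~\cite{lai1985}, and Talebi and Proutiere~\cite{talebi2016} extended this to matroids; see~\cite{queries2026} for recent work on that case. In the other direction, Lattimore and Szepesv\'ari~\cite{lattimore2017} constructed linear bandits on which optimism fails, because it stops playing a decision that is known to be suboptimal but is still informative. These two results are the closest to ours. They leave open where the boundary lies: \emph{for which combinatorial structures can one do without solving the Graves-Lai problem?} The analogous question for the greedy algorithm is answered by the Rado--Edmonds theorem~\cite{edmonds1971}.

{\bf Our contribution} We give a necessary and sufficient condition. Optimism is asymptotically optimal on $\cX$, for all means and variances, if and only if any two items that are complements are nested, meaning that one of them is never selected without the other. The condition holds for matroids, for root-to-leaf paths in trees, and for combinations of the two. When it holds, ESCB is asymptotically optimal, although $C(\theta)$ is in general no longer a sum of one term per item. So is a new algorithm, Nested UCB, which calls linear maximization once per round and needs neither budgeted maximization nor a description of $\conv(\cX)$. When the condition fails, no choice of bonus repairs optimism. We also show that the worst-case ratio between the regret of ESCB and the lower bound is either $1$ or at least $\sqrt2$, and we bound it by a combinatorial width of $\cX$.

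The proof views the limit of an optimistic algorithm as an equilibrium, and the Graves-Lai solution as the corresponding social optimum. We borrow this viewpoint from selfish routing~\cite{beckmann1956}, where Milchtaich~\cite{milchtaich2006} related the efficiency of equilibria to the topology of the network. Deterministic limits for the sample counts of UCB have been studied in classical bandits~\cite{kalvit2021}.

Section~\ref{sec:model} presents the model, the condition and the algorithms. Section~\ref{sec:gl} defines the optimum and the equilibrium. Section~\ref{sec:main} states the main theorem and the steps of its proof, and Section~\ref{sec:conclusion} concludes. The bound in terms of the width and the remaining proofs follow the references.

\section{Model}\label{sec:model}

\subsection{Combinatorial Semi-Bandits with Gaussian Rewards of Known Variances}

The learner knows a set of decisions $\cX\subset\{0,1\}^d$ and noise levels $s_1,\dots,s_d>0$. We identify a decision with the set of its items, and let $m$ be the largest size of a decision. In round $t$ the learner selects $x(t)\in\cX$ and observes $Y_i(t)$ for $i\in x(t)$. The variables $Y_i(t)\sim\mathcal N(\theta_i,s_i/2)$ are independent, and $\theta\in\RR^d$ is unknown. The model of~\cite{cuvelier2021} is the case $s_i=1$.

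Let $x^\star$ be a maximizer of $\theta^\top x$ over $\cX$. We do not assume that it is unique. The gap of $x$ is $\Delta_x=\theta^\top(x^\star-x)$, the smallest positive gap is $\Delta_{\min}$, and the regret is
$$
R(T,\theta)=\EE\sum_{t=1}^T\Delta_{x(t)} .
$$
We denote by $N_x(t)$ the number of plays of $x$ before round $t$, by $n_i(t)$ the number of observations of item $i$ before round $t$, and by $\hat\theta_i(t)$ their average. We set $r_i(t)=s_i/n_i(t)$. Linear maximization, denoted $P_{LM}$, is the problem of maximizing $a^\top x$ over $\cX$ for a given $a\in\RR^d$.

\subsection{Combinatorial Structures}

Let $\cX_i=\{x\in\cX:x_i=1\}$. Items $i$ and $j$ are \emph{nested} if $\cX_j\subseteq\cX_i$ or $\cX_i\subseteq\cX_j$. We write $i\preceq j$ if $\cX_j\subsetneq\cX_i$, or if $\cX_j=\cX_i$ and $i\le j$. This is a partial order, and two items are nested exactly when they are comparable. A decision that contains $j$ contains every $i\preceq j$.

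For two distinct items $i,j$ and $a,b\in\{0,1\}$, define
$$
v_{ab}(\theta)=\max\{\theta^\top x: x\in\cX,\ x_i=a,\ x_j=b\},
$$
with $\max\emptyset=-\infty$. The two items are \emph{complements} if $v_{11}(\theta)+v_{00}(\theta)>v_{10}(\theta)+v_{01}(\theta)$ for some $\theta$. In words, having one of them can increase the value of having the other.

Two decisions are \emph{adjacent} if they span an edge of $\conv(\cX)$. The \emph{width} $\omega$ of $\cX$ is the largest number of pairwise non-nested items in a set $y\setminus x$, where $x$ and $y$ are adjacent. Thus $\omega=1$ means that every such set is a chain for $\preceq$. The next proposition follows the idea, familiar in the theory of demand~\cite{baldwin2019}, that complementarities can be read from edge directions.

\begin{proposition}\label{prop:width}
Let $|\cX|\ge2$. Then $\omega=1$ if and only if any two items that are complements are nested.
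\end{proposition}

Here are some examples.
\begin{itemize}\setlength\itemsep{0.1em}
\item \emph{Matroids.} For the bases or the independent sets of a matroid, adjacent decisions satisfy $|y\setminus x|\le1$~\cite{schrijver2003}, so $\omega=1$. This covers $m$-sets and spanning trees. Conversely, suppose that $\omega=1$, that all decisions have the same size and that no two items are nested. Then every edge exchanges one item for another, which characterizes the bases of a matroid~\cite{ggms1987}.
\item \emph{Trees.} The items are the nodes of a rooted forest, and the decisions are some of the paths that start at a root, as in planning or hierarchical choice. Each decision is a chain, so $\omega=1$.
\item \emph{Matroids of trees.} Each element of a matroid has its own forest of items and its own list of root paths. A decision selects a basis, and one listed path for each element of the basis. This polytope is a linear image of a matroid polytope, with one parallel copy of the element for each path. Adjacent decisions are images of adjacent bases, so $y\setminus x$ lies in one path and $\omega=1$.
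\item \emph{Matchings.} For perfect matchings of $K_{n,n}$ with $n\ge3$, two disjoint edges are complements and are not nested, so $\omega\ge2$.
\item \emph{Source-destination paths.} The answer depends on the network. A series of bundles of disjoint parallel routes is a matroid of trees. If there are at least two bundles, each with at least two routes, adding a direct link from the source to the destination gives $\omega\ge2$.
\end{itemize}

\subsection{Optimistic Algorithms}\label{sub:algorithms}

An \emph{optimistic algorithm} uses its first $d$ rounds to observe every item, and then plays
\begin{equation}\label{eq:index}
x(t)\in\arg\max_{x\in\cX}\Big\{\hat\theta(t)^\top x+\sqrt{f(t)}\,B_x(r(t))\Big\},
\end{equation}
with ties broken arbitrarily. The exploration rate $f$ is nondecreasing, with $f(t)\sim\ln t$. For each $x$, the function $B_x:\RR_+^d\to\RR_+$ is continuous, depends only on the coordinates in $x$, and scales like a standard deviation: $B_x(cr)=\sqrt c\,B_x(r)$ for $c\ge0$. The noise levels enter only through $r(t)$. The functions $B_x$ are otherwise arbitrary, and may be tailored to $\cX$. In particular, the class includes confidence regions given by any norm of the standardized errors, with any constant in front of $\ln t$.

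To define our algorithm, let
$$
\beta_i(r)=\sqrt{\textstyle\sum_{j\preceq i}r_j}-\sqrt{\textstyle\sum_{j\prec i}r_j}.
$$
This is the uncertainty that item $i$ adds to the items which always come with it. Table~\ref{tab:algorithms} lists three optimistic algorithms. Nested UCB (NUCB) is written out in Figure~\ref{fig:nucb}. It coincides with CUCB when no two items are nested.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
 & $B_x(r)$ & Computation per round\\ \hline
CUCB & $\sum_{i\in x}\sqrt{r_i}$ & Solve $P_{LM}$ once\\ \hline
ESCB & $\sqrt{r^\top x}$ & Maximize a nonlinear function over $\cX$\\ \hline
NUCB & $\sum_{i\in x}\beta_i(r)$ & Solve $P_{LM}$ once
\end{tabular}
\caption{Optimistic Algorithms and their Complexity.}
\label{tab:algorithms}
\end{table}

\begin{figure}[ht]
\begin{mdframed}
{\bf Inputs}: noise levels $s$, and an algorithm for $P_{LM}$.

\emph{Preprocessing.} Compute $m$. Compute the order $\preceq$, using that $\cX_j\subseteq\cX_i$ if and only if $\max_{x\in\cX}(x_j-x_i)\le0$. This takes $O(d^2)$ calls to $P_{LM}$.

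For $t=1,\dots,d$: play a decision that contains item $t$.

For $t>d$: play a maximizer over $\cX$ of
$$
\sum_{i\in x}\Big(\hat\theta_i(t)+\sqrt{f(t)}\,\beta_i(r(t))\Big),
\qquad f(t)=\ln t+4m\ln\ln\max(t,3).
$$
\end{mdframed}
\caption{\label{fig:nucb} The NUCB Algorithm.}
\end{figure}

The three bonuses are ordered: for every $x\in\cX$,
\begin{equation}\label{eq:sandwich}
\sqrt{r^\top x}\ \le\ \sum_{i\in x}\beta_i(r)\ \le\ \sum_{i\in x}\sqrt{r_i}.
\end{equation}
For the first inequality, add the items of $x$ one at a time in an order compatible with $\preceq$. When $i$ is added, every $j\prec i$ is already present, so by concavity the square root grows by at most $\beta_i(r)$. The second inequality follows from $\beta_i(r)\le\sqrt{r_i}$.

We call an optimistic algorithm \emph{calibrated} if it uses the rate $f$ of Figure~\ref{fig:nucb}, which comes from~\cite{combes2015}, and if $\sqrt{r^\top x}\le B_x(r)\le\sum_{i\in x}\beta_i(r)$. We always run ESCB with this rate, so ESCB and NUCB are the two extreme calibrated algorithms.

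\section{Graves-Lai Formulation: Optimal Exploration and Equilibrium Exploration}\label{sec:gl}

\subsection{The Graves-Lai Optimization Problem}

Let $\cI$ be the set of items that belong to no optimal decision. An \emph{exploration system} is a finite family of pairs $(P_k,\delta_k)_{k\in\cK}$, where the sets $P_k\subseteq\cI$ are nonempty and cover $\cI$, and $\delta_k>0$. For $\alpha\in\RR_+^{\cK}$, define
$$
w_i(\alpha)=\sum_{k:\,i\in P_k}\alpha_k,\qquad V_k(\alpha)=\sum_{i\in P_k}\frac{s_i}{w_i(\alpha)} .
$$
We say that $\alpha$ is \emph{feasible} if $V_k(\alpha)\le\delta_k^2$ for all $k$. Its \emph{cost} is $\sum_k\alpha_k\delta_k$.

The \emph{full system} has one pair $(x\cap\cI,\Delta_x)$ for each decision $x$ that meets $\cI$. The Graves-Lai problem $P_{GL}$ asks for a feasible point of minimum cost in the full system, and $C(\theta)$ is that cost. If $\cI$ is empty, all systems are empty and all costs are zero.

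This is the formulation of~\cite{cuvelier2021}, with the divergence $(\theta_i-\lambda_i)^2$ between two means replaced by $(\theta_i-\lambda_i)^2/s_i$. An algorithm is \emph{uniformly good} if $R(T,\theta)=o(T^a)$ for all $\theta$ and all $a>0$. Such an algorithm has $\liminf_T R(T,\theta)/\ln T\ge C(\theta)$~\cite{graves1997,combes2015,cuvelier2021}. We therefore call an algorithm \emph{asymptotically optimal on $\cX$} if
$$
\limsup_{T\to\infty}\frac{R(T,\theta)}{\ln T}\le C(\theta)\qquad\text{for all }\theta\in\RR^d\text{ and all }s\in(0,\infty)^d .
$$

\subsection{Equilibria}

ESCB explores a decision for as long as its own constraint is violated, and no longer. Accordingly, we call $\alpha$ an \emph{equilibrium} if it is feasible and $V_k(\alpha)=\delta_k^2$ whenever $\alpha_k>0$. Equilibria are the solutions of a convex program of Eisenberg--Gale type~\cite{eisenberg1959}. Let $h(w)=\sum_{i\in\cI}s_i\ln w_i$ and $S=\sum_{i\in\cI}s_i$.

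\begin{proposition}\label{prop:potential}
In any exploration system, the equilibria are the maximizers over $\RR_+^{\cK}$ of
$$
\Phi(\alpha)=h(w(\alpha))-\sum_k\alpha_k\delta_k^2 .
$$
They exist, they all have the same vector $w(\alpha)=w^\star$, and they satisfy $\sum_k\alpha_k\delta_k^2=S$.
\end{proposition}

The potential $\Phi$ charges $\delta_k^2$ for a play, whereas the regret charges $\delta_k$. There is thus no general reason for an equilibrium to have minimum cost.

\section{Main Result}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Non-degeneracy]\label{ass:cover}
The set $\cX$ has at least two elements, and every item belongs to some decision.
\end{assumption}

This loses no generality and is in force throughout. We make no integrality or uniqueness assumption on $\theta$.

\subsection{Main Result}

Define the \emph{price of ESCB} on $\cX$ as
$$
\Gamma(\cX)=\sup_{s,\theta:\ C(\theta)>0}\ \limsup_{T\to\infty}\frac{R_{\rm ESCB}(T,\theta)}{C(\theta)\ln T}.
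$$

\begin{theorem}\label{th:main}
The following statements are equivalent.
\begin{enumerate}\setlength\itemsep{0em}
\item[(a)] Any two items that are complements are nested; that is, $\omega=1$.
\item[(b)] NUCB is asymptotically optimal on $\cX$.
\item[(c)] ESCB is asymptotically optimal on $\cX$.
\item[(d)] Some optimistic algorithm is asymptotically optimal on $\cX$.
\item[(e)] $\Gamma(\cX)<\sqrt2$.
\end{enumerate}
When they hold, every calibrated algorithm satisfies $R(T,\theta)/\ln T\to C(\theta)$ for all $\theta$ and $s$.
\end{theorem}

In particular, if any optimistic algorithm is asymptotically optimal on $\cX$, then this is achieved with one call to $P_{LM}$ per round. Among families of equal-size decisions without nested items, optimism is asymptotically optimal exactly on matroids.

The theorem is proved in four steps. Steps 1 to 3 show that (a) implies the last assertion, and hence (b), (c) and (e). Each of (b) and (c) implies (d). Step 4 shows that (d) and (e) are false when (a) is false.

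\subsection{Step 1: Reduction to a Forest}

For $j\in\cI$, let $x^j$ be a decision of smallest gap among those containing $j$, and set
$$
P_j=\{i\in\cI:i\preceq j\},\qquad \delta_j=\Delta_{x^j}>0 .
$$
Note that $P_j\subseteq x^j$. We call $(P_j,\delta_j)_{j\in\cI}$ the \emph{reduced system}.

\begin{proposition}\label{prop:forest}
Let $\omega=1$.
\begin{enumerate}\setlength\itemsep{0em}
\item[(i)] Each $P_j$ is a chain. Thus $\cI$ is a rooted forest, in which $P_j$ is the path from a root to $j$.
\item[(ii)] For each $x\in\cX$ there is a set $J(x)\subseteq\cI$ such that $x\cap\cI$ is the disjoint union of the paths $P_j$, $j\in J(x)$, and $\Delta_x\ge\sum_{j\in J(x)}\delta_j$.
\item[(iii)] The minimum cost in the reduced system is $C(\theta)$. If $\alpha$ attains it, then giving weight $\alpha_j$ to each decision $x^j$ solves $P_{GL}$.
\end{enumerate}
\end{proposition}

\subsection{Step 2: On a Forest, the Equilibrium is Optimal}

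This is the central step. In a forest, many expensive paths can share items with one cheap path. One might expect that it pays to oversample the cheap path, beyond what its own constraint requires, in order to reject the expensive ones sooner. It never does.

\begin{proposition}\label{prop:efficient}
Let $\omega=1$. The reduced system has a unique equilibrium, and this equilibrium is its unique feasible point of minimum cost.
\end{proposition}

As a by-product, when $\omega=1$ the problem $P_{GL}$ reduces to maximizing the explicit concave function $\Phi$ of at most $d$ nonnegative variables. Writing it down takes $O(d^2)$ calls to $P_{LM}$, since $x^j$ is found by adding a large constant to $\theta_j$.

\subsection{Step 3: Convergence to Equilibrium}

\begin{proposition}\label{prop:dynamics}
Fix $\theta$ and $s$.
\begin{enumerate}\setlength\itemsep{0em}
\item[(i)] For ESCB on any $\cX$, all limit points of $R(T,\theta)/\ln T$ lie between the smallest and the largest cost of an equilibrium of the full system.
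\item[(ii)] If $\omega=1$, then for every calibrated algorithm, $R(T,\theta)/\ln T$ converges to the cost of the equilibrium of the reduced system.
\end{enumerate}
\end{proposition}

By Propositions~\ref{prop:forest} and~\ref{prop:efficient}, the limit in (ii) equals $C(\theta)$.

\subsection{Step 4: One Pair of Complements Defeats Optimism}

Suppose that $i$ and $j$ are complements and are not nested, and make all other items almost noiseless. We can then choose $\theta$ so that observing either item alone costs $1$, while a decision $y$ observes both at any prescribed cost $K\in(0,2)$. Optimal exploration uses $y$.

For $K=1$, the algorithm must stop playing $y$ after $2\ln T$ plays, which forces $B_y(e_i+e_j)\le\sqrt2$. Here $e_i$ denotes the $i$-th unit vector. For $K=3/2$, it must continue for $\ln T$ plays, because $y$ serves to reject other decisions. This forces $B_y(e_i+e_j)\ge3/2$. No bonus meets both requirements.

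\begin{proposition}\label{prop:converse}
If $\omega\ge2$, then no optimistic algorithm is asymptotically optimal on $\cX$, and $\Gamma(\cX)\ge\sqrt2$.
\end{proposition}

This completes the proof of Theorem~\ref{th:main}. The bound $\sqrt2$ also has an interpretation with equal variances. Multiplying $s$ by a constant multiplies optimal and equilibrium costs by that constant. Replacing an item with $s_i=k$ by $k$ unit-noise items that always occur together changes neither cost. Hence ESCB approaches the ratio $\sqrt2$ in the model of~\cite{cuvelier2021} once $i$ and $j$ are subdivided in this way.

\section{Conclusion}\label{sec:conclusion}

Complementary items that can be selected separately are the only obstacle to the asymptotic optimality of optimism in Gaussian semi-bandits. Without them, NUCB attains the Graves-Lai bound at the computational cost of CUCB. With them, one has to leave the class~\eqref{eq:index}, for instance by solving the Graves-Lai problem as in~\cite{cuvelier2021}.

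The characterization quantifies over all variances, and we do not classify the sets on which optimism is optimal for equal variances only. The results are asymptotic. They do not cover Thompson sampling or non-Gaussian rewards.

\newpage
\section{Additional Result}

The width also controls the loss of ESCB when $\omega\ge2$. Here and in the proofs we use a standard property of polytopes: the edges at a vertex generate the cone of feasible directions. Thus, for every $x\in\cX$, there are coefficients $\lambda_y\ge0$, indexed by the decisions $y$ adjacent to $x^\star$, such that $x-x^\star=\sum_y\lambda_y(y-x^\star)$. Since $x^\star$ does not meet $\cI$, this gives
\begin{equation}\label{eq:cone}
\indic_{x\cap\cI}=\sum_y\lambda_y\indic_{y\cap\cI},\qquad \Delta_x=\sum_y\lambda_y\Delta_y .
\end{equation}

\begin{proposition}\label{prop:price}
For every $\cX$, we have $\Gamma(\cX)\le\min(2\sqrt\omega,\sqrt m)$. For every $k\ge2$ there is a set $\cX$ with $\omega=m=k$ and $\Gamma(\cX)=\sqrt k$. In particular, the constant $\sqrt2$ in Theorem~\ref{th:main} cannot be increased.
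\end{proposition}

{\bf Proof:} Let $\alpha$ be an equilibrium of the full system, of cost $E>0$, and let $\alpha'$ be a feasible point of cost $C(\theta)$. Write $w=w(\alpha)$ and $w'=w(\alpha')$. For $i\in\cI$, define
$$
r_i=\frac{s_i}{w_i},\qquad M_i=\sum_{x\ni i}\frac{\alpha_x}{\Delta_x},\qquad \pi_i=\frac{M_ir_i}{w_i}.
$$
The equilibrium condition and the feasibility of $\alpha'$ give
$$
\sum_iM_ir_i=\sum_x\frac{\alpha_x}{\Delta_x}V_x(\alpha)=E,\qquad
\sum_i\frac{M_is_i}{w_i'}=\sum_x\frac{\alpha_x}{\Delta_x}V_x(\alpha')\le E .
$$
By the Cauchy--Schwarz inequality, $E^2\le(\sum_i\pi_iw_i')(\sum_iM_is_i/w_i')$. Hence
\begin{equation}\label{eq:price}
E\le\sum_i\pi_iw'_i=\sum_x\alpha'_x\sum_{i\in x\cap\cI}\pi_i .
\end{equation}
If $\alpha_x>0$ and $i\in x$, then $\Delta_x^2=V_x(\alpha)\ge\sum_{j\in P_i}r_j$. Therefore $\pi_i\le r_i/(\sum_{j\in P_i}r_j)^{1/2}$. For a chain $Q\subseteq\cI$, comparison with the integral of $u^{-1/2}$ yields $\sum_{i\in Q}\pi_i\le2(\sum_{i\in Q}r_i)^{1/2}$.

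Let $y$ be adjacent to $x^\star$. By Dilworth's theorem, $y\cap\cI\subseteq y\setminus x^\star$ can be partitioned into at most $\omega$ chains. So
$$
\sum_{i\in y\cap\cI}\pi_i\le2\Big(\omega\sum_{i\in y\cap\cI}r_i\Big)^{1/2}\le2\sqrt\omega\,\Delta_y .
$$
By~\eqref{eq:cone}, the inequality between the outer terms extends to all decisions. Also, $\pi_i\le\sqrt{r_i}$ gives $\sum_{i\in x\cap\cI}\pi_i\le\sqrt m\,\Delta_x$ for all $x$. With~\eqref{eq:price} and Proposition~\ref{prop:dynamics}(i), this proves the upper bound.

For the example, take items $0,1,\dots,k$ with $s_i=1$. The decisions are the singletons and $y=\{1,\dots,k\}$. For $K\ge0$, set $\theta_1=\dots=\theta_k=(1-K)/(k-1)$ and $\theta_0=1+\theta_1$. Then $\{0\}$ is optimal, the other singletons have gap $1$, and $y$ has gap $K$. The case $K=0$ shows that $\{0\}$ and $y$ are adjacent, so $\omega=k$.

Now let $K>\sqrt k$. Feasibility forces $w_i\ge1$ for $i\ge1$, so the constraint of $y$ is slack. An equilibrium therefore uses only singletons, and has cost $k$. Using $y$ alone with weight $1$ is feasible and has cost $K$. Let $K$ decrease to $\sqrt k$. \qed

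\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:width}}

Let $x,y$ be adjacent, and let $i,j\in y\setminus x$ be non-nested. Choose $\theta$ whose maximizers in $\cX$ are exactly $x$ and $y$. Then $v_{00}=v_{11}>\max(v_{10},v_{01})$, so $i$ and $j$ are complements.

Conversely, let $i,j$ be non-nested, with $v_{11}+v_{00}>v_{10}+v_{01}$ for some $\theta$. The right-hand side is finite because the items are not nested, so all four values are finite. Add $pe_i+qe_j$ to $\theta$, where $p+q=v_{00}-v_{11}$ and $p-q=v_{01}-v_{10}$. The new values satisfy $v_{00}=v_{11}>v_{10}=v_{01}$. Every vertex of the optimal face thus contains both items or neither, and both types occur. The graph of a face is connected, so some edge joins a vertex of each type. Hence $\omega\ge2$. \qed

\subsection{Proof of Proposition~\ref{prop:potential}}

The function $\Phi$, set to $-\infty$ when some $w_i$ vanishes, is concave and upper semicontinuous. It tends to $-\infty$ as $\|\alpha\|\to\infty$, so it attains its maximum. Where it is finite, $\partial\Phi/\partial\alpha_k=V_k(\alpha)-\delta_k^2$. The optimality conditions on $\RR_+^{\cK}$ are therefore the definition of an equilibrium. Strict concavity of $h$ makes $w(\alpha)$ the same for all maximizers. Finally, at an equilibrium, $\sum_k\alpha_k\delta_k^2=\sum_k\alpha_kV_k(\alpha)=S$. \qed

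\subsection{Proof of Proposition~\ref{prop:forest}}

(i) Let $y$ be adjacent to $x^\star$. Then $y\cap\cI\subseteq y\setminus x^\star$ is a chain. If it is nonempty, with largest element $j$, then $y\cap\cI=P_j$ and $\Delta_y\ge\delta_j$. By Assumption~\ref{ass:cover} and~\eqref{eq:cone}, each $i\in\cI$ belongs to some such $y$. So $P_i\subseteq y\cap\cI$ is a chain.

(ii) Group the terms of~\eqref{eq:cone} according to the largest element of $y\cap\cI$. We obtain coefficients $\nu_j\ge0$ with
$$
\indic_{x\cap\cI}=\sum_{j\in\cI}\nu_j\indic_{P_j},\qquad\Delta_x\ge\sum_{j\in\cI}\nu_j\delta_j .
$$
The first identity implies $\nu_j=x_j-\sum_{k\text{ child of }j}x_k$. Hence $\nu_j$ is an integer and belongs to $\{0,1\}$. Take $J(x)=\{j:\nu_j=1\}$. The corresponding paths are disjoint, because their indicators sum to a binary vector.

(iii) Let $\alpha$ be feasible in the full system, and set $\alpha'_j=\sum_{x:\,j\in J(x)}\alpha_x$. By (ii), this preserves $w$ and does not increase the cost. The constraint of $j$ holds because $P_j\subseteq x^j$ and $\delta_j=\Delta_{x^j}$.

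Conversely, let $\alpha'$ be feasible in the reduced system, and give weight $\alpha'_j$ to $x^j$. This preserves the cost and does not decrease $w$. The resulting point $\alpha$ is feasible, because
$$
V_x(\alpha)\le\sum_{j\in J(x)}V_j(\alpha')\le\sum_{j\in J(x)}\delta_j^2\le\Delta_x^2 .
$$
\qed

\subsection{Proof of Proposition~\ref{prop:efficient}}

In the reduced system, $w_j=\alpha_j+\sum_{k\text{ child of }j}w_k$. So $w$ determines $\alpha$, and the equilibrium is unique by Proposition~\ref{prop:potential}.

The feasible set is closed and nonempty, and the cost is coercive. Let $\alpha$ be any feasible point of minimum cost. We show that it is an equilibrium. Write $w=w(\alpha)$, $r_i=s_i/w_i$ and $V_j=V_j(\alpha)=\sum_{i\in P_j}r_i$.

The problem is convex and strictly feasible, so there are Karush--Kuhn--Tucker multipliers $\mu_j\ge0$ for the constraints $V_j\le\delta_j^2$. Define
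$$
M_i=\sum_{j:\,i\in P_j}\mu_j,\qquad\rho_i=\frac{M_i}{w_i},\qquad\Pi_j=\sum_{i\in P_j}\rho_ir_i .
$$
The derivative of the Lagrangian with respect to $\alpha_j$ is $\delta_j-\Pi_j$. The optimality conditions are therefore
\begin{equation}\label{eq:kkt}
\Pi_j\le\delta_j,\qquad \alpha_j>0\ \Rightarrow\ \Pi_j=\delta_j,\qquad\mu_j>0\ \Rightarrow\ V_j=\delta_j^2 .
\end{equation}
We claim that $\Pi_j\le\sqrt{V_j}$ for every $j$. This suffices: if $\alpha_j>0$, it gives $\delta_j=\Pi_j\le\sqrt{V_j}\le\delta_j$.

Call a node $j$ \emph{bad} if
$$
\Pi_j>\sqrt{V_j}\qquad\text{and}\qquad\rho_j>\frac1{2\sqrt{V_j}} .
$$
Suppose that the claim fails, and let $j$ be a minimal node at which it fails. The claim at the parent of $j$ reads $\Pi_j-\rho_jr_j\le\sqrt{V_j-r_j}$, and this also holds if $j$ is a root. Thus
$$
\rho_jr_j>\sqrt{V_j}-\sqrt{V_j-r_j}\ge\frac{r_j}{2\sqrt{V_j}},
$$
so $j$ is bad.

We now show that every bad node $j$ has a bad child. We have $\mu_j=0$, since otherwise~\eqref{eq:kkt} would give $\Pi_j\le\delta_j=\sqrt{V_j}$. Summing over the children $k$ of $j$, we get
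$$
\sum_kM_k=M_j>0,\qquad\sum_kw_k\le w_j .
$$
So $j$ has a child $k$ with $\rho_k\ge\rho_j$. This child satisfies $\rho_k>1/(2\sqrt{V_j})\ge1/(2\sqrt{V_k})$, and
$$
\Pi_k=\Pi_j+\rho_kr_k>\sqrt{V_j}+\frac{r_k}{2\sqrt{V_j}}\ge\sqrt{V_j+r_k}=\sqrt{V_k}.
$$
Hence $k$ is bad. We obtain an infinite path in a finite forest, which is a contradiction. \qed

\subsection{Technical Lemma: Concentration}

The following is a Gaussian analogue of an inequality of~\cite{magureanu2014}. We prove it by the method of mixtures.

\begin{lemma}\label{lem:concentration}
For any optimistic algorithm, any $x\in\cX$, $t>d$ and $F>0$,
$$
\PP\Big(\sum_{i\in x}\frac{(\hat\theta_i(t)-\theta_i)^2}{r_i(t)}\ge F\Big)\le(1+\log_2t)^m(1+2F)^{m/2}e^{1-F}.
$$
\end{lemma}

{\bf Proof:} Write $n_i=n_i(t)$ and $G_i=n_i(\hat\theta_i(t)-\theta_i)/\sqrt{s_i}$, so that the sum in the statement is $\sum_{i\in x}G_i^2/n_i$. For fixed $(u_i)_{i\in x}$, the variable $\exp\sum_{i\in x}(u_iG_i-u_i^2n_i/4)$ is the value at time $t$ of a martingale with mean $1$. Integrating over independent $u_i\sim\mathcal N(0,2/c_i)$ gives, for any constants $c_i>0$,
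$$
\EE\prod_{i\in x}\Big(1+\frac{n_i}{c_i}\Big)^{-1/2}\exp\Big(\frac{G_i^2}{n_i+c_i}\Big)=1 .
$$
Fix integers $0\le\ell_i\le\log_2t$ and take $c_i=2^{\ell_i}/F$. Suppose that $2^{\ell_i}\le n_i<2^{\ell_i+1}$ for all $i\in x$, and that $\sum_{i\in x}G_i^2/n_i\ge F$. The product is then at least
$$
(1+2F)^{-m/2}e^{F^2/(F+1)}\ge(1+2F)^{-m/2}e^{F-1}.
$$
Apply Markov's inequality and sum over $(\ell_i)_{i\in x}$. \qed

\subsection{Technical Lemma: Deterministic Limit}

\begin{lemma}\label{lem:fluid}
Consider an exploration system and a positive nondecreasing sequence $f(t)\to\infty$. Let $N(t)\in\NN^{\cK}$ have increments in $\{0,1\}^{\cK}$, and set $\alpha(t)=N(t)/f(t)$. Assume that $\alpha(t)$ is bounded and that, as $t\to\infty$:
\begin{itemize}\setlength\itemsep{0em}
\item[(F)] $V_k(\alpha(t))\le\delta_k^2+o(1)$ for every $k$;
\item[(T)] $V_k(\alpha(t))\ge\delta_k^2-o(1)$ for every $k$ such that $N_k(t+1)>N_k(t)$.
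\end{itemize}
Then every limit point of $\alpha(t)$ is an equilibrium.
\end{lemma}

{\bf Proof:} Let $\alpha^\star$ be an equilibrium, and set $g_t=h(w(\alpha(t)))-h(w^\star)$. By (F), the coordinates of $w(\alpha(t))$ are bounded away from zero from some time $t_0$ on. So $(g_t)_{t\ge t_0}$ is bounded, and the coordinates of $w(N(t))$ tend to infinity.

Multiplying (F) by $\alpha_k^\star$ and summing over $k$ gives $\sum_is_iw_i^\star/w_i(\alpha(t))\le S+o(1)$. Since $\ln u\le u-1$, it follows that
\begin{equation}\label{eq:g}
\liminf_{t\to\infty}g_t\ge0 .
\end{equation}
Let $H_t=h(w(N(t)))=g_t+h(w^\star)+S\ln f(t)$, which is nondecreasing in $t$. By (T),
\begin{align}
\sum_k\delta_k^2\big(N_k(t+1)-N_k(t)\big)
&\le(1+o(1))f(t)\sum_is_i\frac{w_i(N(t+1))-w_i(N(t))}{w_i(N(t))}\nonumber\\
&\le(1+o(1))f(t)(H_{t+1}-H_t).\label{eq:increment}
\end{align}
The second inequality holds because the ratios tend to zero. Summation by parts gives
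\begin{align*}
\sum_{t=t_0}^{T-1}f(t)(H_{t+1}-H_t)
={}&f(T)g_T-f(t_0)g_{t_0}-\sum_{t=t_0}^{T-1}\big(f(t+1)-f(t)\big)g_{t+1}\\
&+S\sum_{t=t_0}^{T-1}f(t)\ln\frac{f(t+1)}{f(t)} .
\end{align*}
By~\eqref{eq:g} and $\ln u\le u-1$, this is at most $f(T)(g_T+S+o(1))$, which is $O(f(T))$. The terms on the left are nonnegative. Hence summing~\eqref{eq:increment} and dividing by $f(T)$ yields
$$
\sum_k\delta_k^2\alpha_k(T)\le g_T+S+o(1).
$$
This says that $\Phi(\alpha(T))\ge h(w^\star)-S-o(1)=\max\Phi-o(1)$. Every limit point therefore maximizes $\Phi$. \qed

\subsection{Proof of Proposition~\ref{prop:dynamics}}

If all decisions are optimal there is nothing to prove. Otherwise, consider any calibrated algorithm, and call the expression maximized in~\eqref{eq:index} the index of $x$. We may suppose that the successive observations of each item are read from an infinite i.i.d. sequence.

\emph{A logarithmic bound.} Let $Z$ be the number of rounds $t>d$ in which the index of $x^\star$ is below $\theta^\top x^\star$. In such a round, the Cauchy--Schwarz inequality gives $\sum_{i\in x^\star}(\hat\theta_i(t)-\theta_i)^2/r_i(t)\ge f(t)$. By Lemma~\ref{lem:concentration}, this has probability $O(t^{-1}(\ln t)^{-5m/2})$. So $\EE Z<\infty$.

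Let $\tau$ be the smallest positive integer such that, for all $i$ and all $n\ge\tau$, the average of the first $n$ observations of $i$ is within $\Delta_{\min}/(2m)$ of $\theta_i$. Gaussian tail bounds give $\EE\tau<\infty$.

Suppose that a suboptimal $x$ is played in a round $t>d$ not counted by $Z$, and that $N_x(t)\ge\tau$. Then its bonus is at least $\Delta_{\min}/2$. By~\eqref{eq:sandwich}, its bonus is at most $m\sqrt{f(t)\|s\|_\infty/N_x(t)}$. Consequently,
\begin{equation}\label{eq:crude}
N_x(T+1)\le d+1+Z+\tau+\frac{4m^2\|s\|_\infty f(T)}{\Delta_{\min}^2}.
\end{equation}
Thus the variables $(\ln T)^{-1}\sum_{t\le T}\Delta_{x(t)}$, $T\ge3$, are dominated by one integrable variable. By Fatou's lemma and its reverse, it suffices to prove both assertions almost surely for these variables. From now on, fix a sample path on which $Z$ and $\tau$ are finite and the law of large numbers holds for each item.

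\emph{All constraints hold in the limit.} By~\eqref{eq:crude}, for large $t$ some optimal decision is played at least $t/(3|\cX|)$ times in the interval $[t/2,t]$. Let $t'$ be the last of these plays. The index of that decision in round $t'$ tends to $\theta^\top x^\star$. Hence, for every $x\in\cX$,
$$
\hat\theta(t')^\top x+\sqrt{f(t')\,r(t')^\top x}\le\theta^\top x^\star+o(1).
$$
The estimates are bounded along the sample path, so $r(t')\to0$ by Assumption~\ref{ass:cover}. Thus every item is observed infinitely often, and $\hat\theta(t)\to\theta$. Since $r(t)\le r(t')$ and $f(t)\sim f(t')$, we obtain
\begin{equation}\label{eq:feasible}
\sqrt{f(t)\,r(t)^\top x}\le\Delta_x+o(1)\qquad\text{for every }x\in\cX .
\end{equation}
Applying this to the optimal decisions shows that
\begin{equation}\label{eq:free}
f(t)\,r_i(t)\to0\qquad\text{for every }i\notin\cI .
\end{equation}
Moreover, the index of $x(t)$ is at least $\hat\theta(t)^\top x^\star$, so
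\begin{equation}\label{eq:tight}
\sqrt{f(t)}\,B_{x(t)}(r(t))\ge\Delta_{x(t)}-o(1).
\end{equation}

\emph{Proof of (i).} By~\eqref{eq:free} and~\eqref{eq:tight}, suboptimal decisions that do not meet $\cI$ are played finitely many times. Apply Lemma~\ref{lem:fluid} to the full system and the counts $N_x(t)$. Boundedness follows from~\eqref{eq:crude}, and (F) follows from~\eqref{eq:feasible}. Since $B_x(r)=\sqrt{r^\top x}$ for ESCB, (T) follows from~\eqref{eq:free} and~\eqref{eq:tight}. As $f(T)\sim\ln T$, this proves (i).

\emph{Proof of (ii).} For $j\in\cI$, let $\tilde N_j(t)$ be the number of rounds $t'<t$ with $j\in J(x(t'))$, and let $\alpha(t)=\tilde N(t)/f(t)$. This sequence is bounded by~\eqref{eq:crude}. By Proposition~\ref{prop:forest}(ii), we have $w_i(\tilde N(t))=n_i(t)$ for $i\in\cI$. Hence
$$
V_j(\alpha(t))=f(t)\sum_{i\in P_j}r_i(t),
$$
and (F) follows from~\eqref{eq:feasible} applied to $x^j$.

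For $i\notin\cI$, we have $\sqrt{f(t)}\,\beta_i(r(t))\to0$ by~\eqref{eq:free}. For $i\in\cI$, concavity of the square root gives
$$
\beta_i(r)\le\sqrt{\textstyle\sum_{k\in P_i}r_k}-\sqrt{\textstyle\sum_{k\in P_i\setminus\{i\}}r_k},
$$
and these bounds telescope along each path $P_j$. With $J=J(x(t))$, Proposition~\ref{prop:forest}(ii), inequality~\eqref{eq:tight} and (F) give
$$
\sum_{j\in J}\delta_j\ \le\ \Delta_{x(t)}\ \le\ \sum_{j\in J}\sqrt{V_j(\alpha(t))}+o(1)\ \le\ \sum_{j\in J}\delta_j+o(1).
$$
Since (F) holds term by term, this implies (T). Since $\cX$ is finite, it also implies that $\Delta_{x(t)}=\sum_{j\in J}\delta_j$ for all large $t$. Therefore
$$
\sum_{t\le T}\Delta_{x(t)}=\sum_{j\in\cI}\delta_j\tilde N_j(T)+O(1).
$$
By Lemma~\ref{lem:fluid}, $\alpha(T)$ converges to the unique equilibrium of the reduced system. This proves (ii). \qed

\subsection{Technical Lemma: Change of Measure}

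We need the lower bound of Lai and Robbins~\cite{lai1985} in probability rather than in expectation. The proof is theirs.

\begin{lemma}\label{lem:measure}
Consider a uniformly good algorithm. Let $x^\star$ be the unique optimal decision under $\theta$, and suppose that it is suboptimal under $\theta'$. Let $D_T=\sum_kn_k(T)(\theta'_k-\theta_k)^2/s_k$. Then, for every $\eta\in(0,1)$,
$$
\PP_\theta\big(D_T\le(1-\eta)\ln T\big)\to0 .
$$
\end{lemma}

{\bf Proof:} Let $A$ be the event that $D_T\le(1-\eta)\ln T$ and $N_{x^\star}(T)\ge T/2$. By Markov's inequality, $\PP_\theta(N_{x^\star}(T)<T/2)\to0$ and $\PP_{\theta'}(A)=o(T^{\eta/2-1})$.

The log-likelihood ratio of $\theta$ against $\theta'$ before round $T$ is $D_T+L_T$, where $L$ is a $\PP_\theta$-martingale with predictable quadratic variation $2D$. Stop $L$ just before $D$ exceeds $\ln T$. Chebyshev's inequality then gives
$$
\PP_\theta\big(A,\ L_T>\tfrac\eta2\ln T\big)\le\frac{8}{\eta^2\ln T}.
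$$
On the rest of $A$, the likelihood ratio is at most $T^{1-\eta/2}$. So
$$
\PP_\theta\big(A,\ L_T\le\tfrac\eta2\ln T\big)\le T^{1-\eta/2}\,\PP_{\theta'}(A)\to0 .
$$
\qed

\subsection{Proof of Proposition~\ref{prop:converse}}

\emph{The instances.} Choose adjacent decisions $x^\star,y$ and non-nested items $i,j\in y\setminus x^\star$. Let $\theta^0$ have exactly $x^\star$ and $y$ as maximizers. Consider the smallest gap of a decision containing $i$ but not $j$, and the smallest gap of a decision containing $j$ but not $i$. Both are finite and positive. Adding a multiple of $e_i-e_j$ to $\theta^0$ replaces both by their average, and does not affect decisions with $x_i=x_j$. After rescaling, we may thus assume that both equal $1$. Denote the resulting gaps by $\Delta^0_x$.

For $K\in(0,2)$, let
$$
\theta^K=\Big(1-\frac K2\Big)\theta^0-\frac K2(e_i+e_j),
\quad\text{so that}\quad
\Delta_x=\Big(1-\frac K2\Big)\Delta_x^0+\frac K2(x_i+x_j).
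$$
Under $\theta^K$, the decision $x^\star$ is the unique optimum, $\Delta_y=K$, and the two smallest gaps considered above still equal $1$. There is also a constant $\gamma_K>0$ such that
\begin{equation}\label{eq:margin}
\Delta_x\ge\frac K2(x_i+x_j)+\gamma_K\qquad\text{for }x\notin\{x^\star,y\}.
\end{equation}

Take $s_i=s_j=1$, and $s_k=\sigma$ for all other items. Set $a_K=\max(1,2/K^2)$, so that $(x_i+x_j)/a_K\le\Delta_x^2$ for all $x$. Fix $\eta>0$. In the full system, give weight $(1+\eta)a_K$ to $y$ and weight $\sqrt\sigma$ to every other decision. For $\sigma\le1$, this gives $V_x\le\Delta_x^2/(1+\eta)+m\sqrt\sigma$, so the point is feasible for small $\sigma$. As $\eta$ is arbitrary,
\begin{equation}\label{eq:value}
\limsup_{\sigma\to0}C(\theta^K)\le Ka_K .
\end{equation}

\emph{The price of ESCB.} Let $K\in(\sqrt2,2)$, so that $a_K=1$. Let $\alpha$ be an equilibrium of the full system. Feasibility gives $w_i,w_j\ge1$. If $x$ contains both $i$ and $j$, and $\alpha_x>0$, then
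$$
K^2\le\Delta_x^2=V_x(\alpha)\le2+\frac{m\sigma}{\alpha_x},
$$
so $\alpha_x\le m\sigma/(K^2-2)$. Decisions containing exactly one of the two items have gap at least $1$. The cost of $\alpha$ is therefore at least $2-2|\cX|m\sigma/(K^2-2)$. By Proposition~\ref{prop:dynamics}(i) and~\eqref{eq:value}, we get $\Gamma(\cX)\ge2/K$. Letting $K$ decrease to $\sqrt2$ gives $\Gamma(\cX)\ge\sqrt2$.

\emph{What an optimal algorithm must play.} Suppose that some optimistic algorithm is asymptotically optimal on $\cX$. It is then uniformly good for each $s$. We use $K=1$ and $K=3/2$, for which $a_1=2$ and $a_{3/2}=1$. Define
$$
W_T=\frac{n_i(T)+n_j(T)}{2\ln T},\qquad N'(T)=\sum_{x\notin\{x^\star,y\}}N_x(T).
$$
For $K=1$, apply Lemma~\ref{lem:measure} with $\theta'=\theta^K+u(e_i+e_j)$, for all $u>1/2$. For $K=3/2$, apply it with $\theta^K+ue_i$ and with $\theta^K+ue_j$, for all $u>1$. In both cases $(a_K-W_T)^+\to0$ in probability, and hence in mean.

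By~\eqref{eq:margin}, we have $R(T,\theta^K)/\ln T\ge K\,\EE W_T+\gamma_K\,\EE N'(T)/\ln T$. Consequently,
$$
\limsup_{T\to\infty}\Big(K\,\EE|W_T-a_K|+\gamma_K\frac{\EE N'(T)}{\ln T}\Big)\le C(\theta^K)-Ka_K .
$$
Note also that $N_y(T)\le W_T\ln T\le N_y(T)+N'(T)$.

Fix $\eta\in(0,1/4)$. By~\eqref{eq:value} and Markov's inequality, we can choose $\sigma\le\eta$ such that, for all large $T$, with probability at least $0.9$,
\begin{equation}\label{eq:counts}
|N_y(T)-a_K\ln T|\le\eta\ln T,\qquad N'(T)\le\eta\ln T .
\end{equation}
With probability at least $0.8$, there are then infinitely many $T$ such that~\eqref{eq:counts} holds both at $\lceil T/2\rceil$ and at $T$. For each of the two values of $K$, fix such a sample path on which the law of large numbers holds for every item. Let $T\to\infty$ along these times. Both $x^\star$ and $y$ are played infinitely often, so $\hat\theta(t)^\top(x^\star-y)\to K$.

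\emph{The contradiction.} Let $c=B_y(e_i+e_j)$. Consider a round $t\le T$ in which $N=N_y(t)$ is at least $(a_K-2\eta)\ln T$. Then $n_i(t)$ and $n_j(t)$ lie between $N$ and $N+\eta\ln T\le(1+2\eta)N$. Every other item $k\in y$ has $Nr_k(t)\le\sigma\le\eta$. So each coordinate of $Nr(t)$ in $y$ is within $2\eta$ of the corresponding coordinate of $e_i+e_j$. By scaling and continuity,
\begin{equation}\label{eq:bonus}
\big|\sqrt N\,B_y(r(t))-c\big|\le\varepsilon(\eta),
\end{equation}
where $\varepsilon(\eta)$ depends only on $B_y$ and $\eta$, and tends to $0$ with $\eta$.

For $K=3/2$, let $t$ be the last round before $T$ in which $y$ is played. Then $N=N_y(T)-1\ge(1-2\eta)\ln T$ for large $T$, and $t\to\infty$. In this round the index of $y$ is at least $\hat\theta(t)^\top x^\star$. Using $f(t)\le f(T)\sim\ln T$ and~\eqref{eq:bonus}, we obtain
$$
\frac32\le\frac{c+\varepsilon(\eta)}{\sqrt{1-2\eta}} .
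$$

For $K=1$, only $O(\ln T)$ rounds before $T$ are suboptimal. So $x^\star$ is played in some round $t$ with $\lceil T/2\rceil\le t<T$. In this round, $(2-2\eta)\ln T\le N\le(2+\eta)\ln T$ for large $T$. The bonus of $x^\star$ is $O(\sqrt{f(T)/T})$ by scaling and continuity, and the index of $y$ does not exceed that of $x^\star$. Using $f(t)\sim\ln T$ and~\eqref{eq:bonus}, we obtain
$$
\frac{c-\varepsilon(\eta)}{\sqrt{2+\eta}}\le1 .
$$

Letting $\eta\to0$ gives $3/2\le c\le\sqrt2$, which is impossible. \qed

\end{document}
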